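# Spectral Limits of Throughput Estimation in Path-Loss Networks with Bounded Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

Relay deployment methods often replace the throughput of a wireless network by an eigenvalue of a Laplacian that gives extra weight to the source and the destination. We ask how far this surrogate can be improved by using all eigenvalues, all terminal weights, the eigenvector entries at the terminals, and arbitrary post-processing. We consider $n$ nodes in the plane whose link rates follow the Shannon formula with path-loss exponent $\alpha$, up to a constant fading factor on each link. For $\alpha\le2$, the spectral data give the max-flow within a factor $O(\log^2n)$. When the fading constant is large enough in terms of $\alpha$, the best possible worst-case factor is $\Theta(n^{\alpha-2})$ for $2<\alpha<3$ and $\Theta(n)$ for $3<\alpha<6$. All three upper bounds are attained by the second eigenvalue in the limit of large terminal weights. The lower bounds come from exactly cospectral pairs of planar networks. In one, both terminals lie on a single cycle of strong links. In the other, they lie on two distant cycles.

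## 1 Introduction

The positions of the relays in a wireless network determine its link rates, and hence the max-flow from a source to a destination. This throughput is a nonsmooth function of the positions, so deployment algorithms usually optimize a surrogate.

One established surrogate is the second eigenvalue $\lambda_2(L_W)$ of a terminal-weighted Laplacian. Optimizing it is known as the weighted Cheeger constant (WCC) method [2], [3]. Yang, Zou and He [1] learn the max-flow with a graph neural network (GNN) instead. On their six-node networks, the average relative error is 1.55% for the GNN and 93.82% for the eigenvalue. Their best deployments nevertheless come from a hybrid method that keeps the eigenvalue as one of its two components.

It is natural to try to repair that component. One could tune the terminal weights, add higher eigenvalues, or train a regressor on the spectra for many weights. An example on which $\lambda_2$ is inaccurate does not exclude such repairs. Neither does an example with arbitrary edge weights, since wireless rates are constrained by geometry. We show that the geometry matters, and that the path-loss exponent decides the answer.

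The main difficulty is to obtain exact cospectrality while keeping each of the $\binom n2$ rates within a constant factor of its path-loss value. We do so with a change of basis composed of rotations between smooth cutoff functions.

The contributions are as follows.

1. Under bounded fading, the effective conductance estimates the max-flow within $O(\log^2n)$ for $\alpha\le2$, and within $O(n^{\min\{\alpha-2,1\}})$ for $\alpha>2$. This quantity is a limit of the rescaled WCC eigenvalue.
2. For $\alpha\in(2,6)\setminus\{3\}$ and a sufficiently large fading constant, no spectral estimate improves this order. For $\alpha=3$ we obtain the lower bound $\Omega(n^{1-\eta})$ for each $\eta>0$, with a fading constant that depends on $\eta$.
3. We give an approximation guarantee for globally maximizing the WCC eigenvalue with the weights used in [1], provided that relays may be placed arbitrarily near the source.

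Section 2 reviews related work. Section 3 states the problem and the main theorem. Section 4 proves the upper bounds, Section 5 gives the construction, and Section 6 discusses limitations.

## 2 Related Works

### 2.1 Spectral and Electrical Surrogates

The WCC method was introduced in [2] and applied to aerial relays in [3]. The comparison with the max-flow in [1] is experimental. Electrical flows are also a standard tool for approximating max-flow, through repeated reweighting of the edges [4]. Here the spectral data come from the given rates only.

Spreading current over growing shells, as we do in Section 4, is a familiar technique for long-range resistor networks; see [5] for resistance estimates on random point sets. Our bound holds for every placement and is expressed in terms of its min-cut. The exponents 2 and 3 also delimit a regime in the capacity scaling law of Özgür, Lévêque and Tse [6], which concerns a different quantity.

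### 2.2 Cospectral Graphs

Haemers [7] constructed cospectral regular graphs with different edge connectivity. Abiad et al. [8] did the same for the isoperimetric number. These results concern global parameters of unweighted graphs.

With unrestricted weights, Soules bases realize any Laplacian spectrum in many ways [9], [10]. The resulting weights are constant on blocks. That method does not place the nodes in the plane or match the eigenvector entries at two terminals. We know of no earlier cospectral pairs with an unbounded max-flow ratio under a path-loss constraint.

Our construction borrows three ideas. It starts from the Helmert basis, which is the simplest Soules basis. It exchanges symmetry sectors, in the spirit of transplantation constructions [11]. For $\alpha\ge3$, it places the nodes by a theorem of Herron and Meyer [12], which builds on Rohde's snowflake curves [13].

## 3 Problem Formulation and a Naïve Bound

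### 3.1 Problem Formulation

A network has $n\ge2$ nodes, including a source $s$ and a destination $t$, and symmetric rates $A_{ij}>0$ for $i\ne j$. We set $A_{ii}=0$. Its Laplacian is $L=\operatorname{diag}(A\mathbf 1)-A$, and its throughput is
$$C(A)=\min_{S:\ s\in S,\ t\notin S}\ \sum_{i\in S,\ j\notin S}A_{ij}.$$

We call it an **$(\alpha,F)$-network** if there are distinct points $\xi_i\in\mathbb R^2$ and constants $b,P>0$ such that
$$f(\|\xi_i-\xi_j\|)\le A_{ij}\le F\,f(\|\xi_i-\xi_j\|),\qquad f(d)=b\ln(1+Pd^{-\alpha}).\tag{1}$$
The factor $F\ge1$ accounts for fading or uneven interference. In particular, the rate model of [1] satisfies (1) whenever the interference powers in its signal-to-interference ratios differ by at most a factor $F$.

For $W=\operatorname{diag}(w_s,1,\dots,1,w_t)$, put $L_W=W^{-1/2}LW^{-1/2}$. The choice in [1] is $w_s=w_t=3n$.

Two networks are **terminal-cospectral** if an orthogonal matrix $U$ satisfies
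$$ULU^{\mathsf T}=L',\qquad Ue_s=e_s,\qquad Ue_t=e_t,\qquad U\mathbf 1=\mathbf 1.\tag{2}$$
Such a $U$ commutes with every $W$ above. Thus $L_W$ and $L'_W$ have the same eigenvalues for all terminal weights simultaneously. They also have eigenbases with the same entries at $s$ and $t$.

A **spectral estimate** is any function $\Phi$ of the network that takes equal values on terminal-cospectral networks. We impose no continuity or computability condition.

**Problem 1.** *Find the least $\kappa$ for which some spectral estimate satisfies $\Phi\le C\le\kappa\Phi$ on all $(\alpha,F)$-networks with $n$ nodes.*

The effective conductance
$$G(A)=\min\{x^{\mathsf T}Lx:\ x_s-x_t=1\}$$
is a spectral estimate by (2). Define $\Psi(n)=\log^2n$ for $\alpha\le2$ and $\Psi(n)=n^{\alpha-2}$ for $\alpha>2$.

**Theorem 3.1.**

*(i) For every $\alpha>0$ there is a constant $c_\alpha$ such that every $(\alpha,F)$-network satisfies*
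$$G\le C\le\min\{n-1,\ c_\alpha F\,\Psi(n)\}\,G.$$

*(ii) For every $\alpha\in(2,6)\setminus\{3\}$ there are constants $F$ and $c>0$ with the following property. For all large $n$, there are terminal-cospectral $(\alpha,F)$-networks $A,A'$ with $n$ nodes and*
$$C(A)\ge c\,n^{\min\{\alpha-2,1\}}\,C(A').$$
*For $\alpha=3$ and any $\eta\in(0,1)$, the same holds with exponent $1-\eta$ and with $F,c$ depending on $\eta$.*

Any pair in (ii) forces $\kappa\ge C(A)/C(A')$. The theorem therefore solves Problem 1 up to a constant factor for $\alpha\in(2,6)\setminus\{3\}$ and every sufficiently large fixed $F$.

### 3.2 Naïve Bound: Ignoring the Geometry

The following standard facts relate $G$ to the throughput and to the WCC eigenvalue.

**Lemma 3.2.** *Every network satisfies $G\le C\le(n-1)G$. If $w_s=w_t=w$, then $\frac w2\lambda_2(L_W)\le G$, with equality in the limit $w\to\infty$.*

*Proof.* The indicator of a minimum cut gives $G\le C$.

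Now let $x_s=1$ and $x_t=0$. The entries of $x$ divide $[0,1]$ into at most $n-1$ gaps. Each gap defines a cut of capacity at least $C$. Moreover, $(x_i-x_j)^2$ is at least the sum of the squared lengths of the gaps between $x_i$ and $x_j$. By Cauchy–Schwarz, $x^{\mathsf T}Lx\ge C/(n-1)$.

Finally,
$$\frac1{\lambda_2(L_W)}=\max_{x\perp\mathbf 1,\ x^{\mathsf T}Lx=1}\ \min_{c\in\mathbb R}\ \sum_iW_{ii}(x_i-c)^2.\tag{3}$$
After division by $w$, the inner minimum is at least $(x_s-x_t)^2/2$. It converges to that value uniformly on the compact constraint set. The maximum of $(x_s-x_t)^2$ on this set is $1/G$. ∎

## 4 Theoretic Guarantees

In this section, implied constants depend only on $\alpha$.

### 4.1 Accuracy of the Effective Conductance

The function $d^\alpha f(d)$ is increasing. Hence $f(d)^{-1/\alpha}$ is increasing and its ratio to $d$ is decreasing, so it is subadditive. Consequently,
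$$\delta_{ij}=f(\|\xi_i-\xi_j\|)^{-1/\alpha},\qquad\delta_{ii}=0,$$
is a metric. In the next two lemmas the rates are exactly $A_{ij}=\delta_{ij}^{-\alpha}$.

Order the nodes by their distances $0=r_1<r_2\le\dots\le r_n$ from $s$, and let $D=\delta_{st}$. Let $\psi(N)$ be $1$, $\log 2N$ or $N^{\alpha-2}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$.

**Lemma 4.1.** *For $2\le N\le n$ and $\rho=\min\{r_N,D\}$,*
$$C=O\Big(N^2\psi(N)\rho^{-\alpha}+N\sum_{j>N}r_j^{-\alpha}\Big).$$

*Proof.* Call $y\in\mathbb R$ good if
$$\#\{j\le N:\ |r_j-y|\le h\}\le16Nh/\rho\qquad\text{for all }h>0.$$
The Hardy–Littlewood maximal function of a measure of mass $N$ on the line exceeds $\lambda$ on a set of length at most $3N/\lambda$. With $\lambda=8N/\rho$, the points that are not good have measure at most $3\rho/8$. We can therefore choose a good $y\in(0,\rho/2)$.

Consider the cut $S=\{j:r_j<y\}$. It contains $s$, excludes $t$, and lies among the first $N$ nodes. Among these $N$ nodes, the $i$-th closest radius on either side of $y$ is at least $i\rho/(16N)$ away from $y$. Since $\delta_{uv}\ge|r_u-r_v|$, the cut links among them contribute at most
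$$(16N/\rho)^\alpha\sum_{i,j=1}^N(i+j)^{-\alpha}=O(N^2\psi(N)\rho^{-\alpha}).$$
A node $j>N$ is at distance at least $r_j/2$ from $S$, which gives the second term. ∎

For nonempty node sets $X,Y$, put
$$\operatorname{res}(X,Y)=\frac{\max_{i\in X,\,j\in Y}\delta_{ij}^\alpha}{|X||Y|}.$$

**Lemma 4.2.** *There are node sets $X_0=\{s\},X_1,\dots,X_p=\{t\}$ of total size at most $3n$ such that each unordered pair of nodes occurs at most six times in the products $X_{l-1}\times X_l$, and*
$$\varrho:=\sum_{l=1}^p\operatorname{res}(X_{l-1},X_l)=O(\Psi(n)/C).$$

*Proof.* Let $J=\lfloor\log_2n\rfloor$, let $N_k=2^k$ for $k<J$, and let $N_J=n$. Define the shells $T_0=\{s\}$ and $T_k=\{j:N_{k-1}<j\le N_k\}$, with outer radii $\rho_k=r_{N_k}$. Then $|T_k|\ge N_k/2$ and $N_{k+1}\le4N_k$.

Suppose that $\rho_k<D$, so that $k<J$. Apply Lemma 4.1 with $N=N_{k+1}$, and use $\sum_{j\in T_{l+1}}r_j^{-\alpha}\le4N_l\rho_l^{-\alpha}$. At least one of the following holds:

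- (a) $D^\alpha/N_k^2=O(\psi(N_k)/C)$;
- (b) $\rho_l^\alpha/(N_kN_l)=O((\psi(N_k)+J)/C)$ for some $l>k$.

Start at $k=0$. In case (a), stop and put $X=Y=T_k$ and $R=D$. In case (b) with $\rho_l\ge D$, stop and put $X=T_k$, $Y=T_l$ and $R=\rho_l$. Otherwise move from $T_k$ to $T_l$ and repeat.

The moves form a sequence of distinct shells from $\{s\}$ to $X$. Their total $\operatorname{res}$ is
$$O\Big(\sum_{k<J}(\psi(N_k)+J)/C\Big)=O(\Psi(n)/C).$$
At the end, $X$ lies within $D$ of $s$, the set $Y$ lies within $R\ge D$ of $s$, and $R^\alpha/(|X||Y|)=O(\Psi(n)/C)$.

Run the same procedure from $t$, obtaining a sequence that ends at a set $X'$. By symmetry, assume $|X|\le|X'|$. Since $X'$ lies within $2D$ of $s$, both $\operatorname{res}(X,Y)$ and $\operatorname{res}(Y,X')$ are at most $(3R)^\alpha/(|X||Y|)$.

Join the two sequences through $Y$. A pair of nodes occurs at most once in each sequence of shells, and at most twice in each of the two joining products. ∎

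*Proof of Theorem 3.1(i).* First take the rates $\delta_{ij}^{-\alpha}$. Write $\bar x_X$ for the mean of $x$ on $X$. By Jensen's inequality,
$$(\bar x_X-\bar x_Y)^2\le\frac1{|Y|}\sum_{j\in Y}(\bar x_X-x_j)^2\le\operatorname{res}(X,Y)\sum_{i\in X,\,j\in Y}A_{ij}(x_i-x_j)^2.\tag{4}$$
Cauchy–Schwarz along the sequence of Lemma 4.2 gives
$$(x_s-\bar x_{X_l})^2\le6\varrho\;x^{\mathsf T}Lx\qquad\text{for every }l.\tag{5}$$
Taking $l=p$ yields $C=O(\Psi(n))G$. Passing to the rates in (1) multiplies $C$ by at most $F$ and does not decrease $G$. Lemma 3.2 gives the remaining inequalities. ∎

### 4.2 A Guarantee for the WCC Objective

With $w=3n$, a single remote relay can make $\lambda_2(L_W)$ arbitrarily small while the throughput stays large. This does not affect the maximum of $\lambda_2$ when that relay can be moved.

**Proposition 4.3.** *Let the relays range over distinct points of a region that has the source position as an accumulation point. Suppose (1) holds for all deployments, with fixed $b,P,F$. Take $w_s=w_t=3n$. Then any deployment attaining at least half the supremum of $\lambda_2(L_W)$ has throughput within a factor $O(F\,\Psi(n))$ of the optimum.*

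*Proof.* Take any deployment, with throughput $C^*$. Lemma 4.2 gives sets with $\varrho=O(F\Psi(n)/C^*)$. Keep the nodes of these sets in place. Move every other relay so close to $s$ that its rate to $s$ is at least $1/\varrho$.

Inequalities (4) and (5) remain valid in the new network. If $x^{\mathsf T}Lx=1$, they give
$$\sum_{j\in X_l}(x_j-x_s)^2=O(|X_l|\varrho).$$
Each moved relay satisfies $(x_j-x_s)^2\le\varrho$. Hence $\sum_jW_{jj}(x_j-x_s)^2=O(n\varrho)$.

By (3), the supremum of $\lambda_2$ is $\Omega(1/(n\varrho))$. Every deployment satisfies $C\ge\frac{3n}2\lambda_2$ by Lemma 3.2, and the claim follows. ∎

## 5 Proposed Construction

Fix parameters $(a,\tau)$ of one of two kinds:
$$2<a<3\ \text{ and }\ \tau=0,\qquad\text{or}\qquad a=3\ \text{ and }\ 0<\tau<1.$$
Define
$$\omega(h,H)=h^{-a-\tau}+h^{-a+\tau}H^{-\tau}.$$
For $1\le h\le H$ we have $H^{-a}\le\omega(h,H)\le2h^{-a}$. For both kinds of parameters,
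$$\sum_{h=1}^Hh^2\omega(h,H)=O(H^{3-a}).\tag{6}$$
The purpose of $\tau$ is to avoid a logarithm in (6) when $a=3$. In this section, implied constants do not depend on the number of nodes, and $\asymp$ denotes equality up to such constants.

### 5.1 A Smoothed Helmert Basis

We use two Laplacians on $\{1,\dots,m\}$. The first is
$$B=\Lambda-\Gamma,\qquad\Gamma_{ij}=\max\{i,j\}^{-a},\qquad\Lambda=\operatorname{diag}(\Gamma\mathbf 1).$$
The second, $K$, gives weight $\omega(|i-j|,\max\{i,j\})$ to each pair $i\ne j$ with $\frac12\le i/j\le2$.

The Helmert basis diagonalizes $B$, but its vectors have jumps, which interact badly with $K$. The next lemma gives a smooth replacement.

**Lemma 5.1.** *For all large $m$, there is an orthonormal basis $q_1,\dots,q_m$ of $\mathbb R^m$ such that:*

- *(a) $q_i=e_i$ for $i>m/2$;*
- *(b) $\|q_1\|_\infty=O(m^{-1/2})$ and $\|Bq_1\|_\infty+\|Kq_1\|_\infty=O(m^{1/2-a})$;*
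- *(c) $|q_i^{\mathsf T}Bq_j-\Lambda_{ij}|\le\frac14\Gamma_{ij}+O(m^{-a})$ for $i,j\ge2$;*
- *(d) $|q_i^{\mathsf T}Kq_j-K_{ij}|=O(\Gamma_{ij})$ for $i,j\ge2$.*

*Proof.* **Step 1: the basis.** Let $1/\varepsilon\ge8$ be an integer, to be fixed in Step 3. Put
$$x_1=1,\qquad x_{k+1}=x_k+\lceil\varepsilon x_k\rceil\le2x_k.$$
Let $k_*$ be the last index with $x_{k_*}\le m/8$, so that $x_{k_*}>m/16$. We take $m$ large enough that $k_*>1/\varepsilon$.

Fix a nonincreasing $C^2$ function $\phi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
$$g_k(j)=\phi\Big(\frac{j-x_k}{x_{k+1}-x_k}\Big),\qquad u_k=\frac{g_k}{\|g_k\|_2}.$$
In particular, $u_1=e_1$.

Let $R_k$ send $u_k$ to $u_{k+1}$ and act on $u_k^\perp$ as the reflection in the hyperplane $(u_k+u_{k+1})^\perp$. That reflection maps $u_k^\perp$ onto $u_{k+1}^\perp$, so $R_k$ is orthogonal. Explicitly, for $y\perp u_k$,
$$R_ky=y-\langle g_{k+1},y\rangle z_k,\qquad z_k=\frac{u_k+u_{k+1}}{(1+\langle u_k,u_{k+1}\rangle)\,\|g_{k+1}\|_2}.$$

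Since $\|g_k\|_2^2\ge x_k$, the vector $z_k$ is a combination of $g_k$ and $g_{k+1}$ with coefficients in $[0,1/x_k]$. It is constant on $[1,x_k]$ and vanishes on $[x_{k+2},m]$. Therefore
$$0\le z_k(j)\le\min\{2/x_k,\ 8/j\},\qquad\|z_k\|_1\le8.\tag{7}$$
Set $q_i=R_{k_*-1}\cdots R_1e_i$. Then $q_1=u_{k_*}$.

**Step 2: localization.** Fix $i\ge2$ and define $k_0$ by $x_{k_0}<i\le x_{k_0+1}$. Put $y_k=R_{k-1}\cdots R_1e_i$ and $\sigma_k=\langle g_{k+1},y_k\rangle$. Then
$$y_k\perp g_k,\qquad y_k=e_i-\sum_{l<k}\sigma_lz_l.$$

The difference $\Delta_k=g_{k+1}-g_k$ takes values in $[0,1]$ and is supported in the open interval $(x_k,x_{k+2})$. It is thus orthogonal to $z_l$ for $l\le k-2$. Hence, with $\sigma_0=0$,
$$\sigma_k=\langle\Delta_k,y_k\rangle=\Delta_k(i)-\langle\Delta_k,z_{k-1}\rangle\,\sigma_{k-1}.\tag{8}$$

The supports of $\Delta_k$ and $z_{k-1}$ share at most $x_{k+1}-x_k-1<\varepsilon x_k$ points. By (7), their inner product lies in $[0,4\varepsilon]\subseteq[0,\frac12]$. Also, $\Delta_k(i)=0$ unless $k\in\{k_0-1,k_0\}$. It follows that
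$$\sigma_k=0\ \text{ for }k<k_0-1,\qquad|\sigma_k|\le2^{k_0+1-k},\qquad\sum_k|\sigma_k|\le4.\tag{9}$$

Write $q_i=e_i-v_i$, where $v_i=\sum_{k<k_*}\sigma_kz_k$. Only indices with $x_k\ge i/4$ contribute, so
$$\|v_i\|_\infty\le32/i,\qquad\|q_i\|_1\le33.\tag{10}$$
If $i>m/2$, no index contributes. This proves (a).

**Step 3: the matrix $B$.** All implied constants in this step are absolute. Let $\Pi_l$ be the orthogonal projection onto the vectors that are supported in $[1,l]$ and have sum zero. Put $\gamma_l=l^{-a}-(l+1)^{-a}$ for $l<m$, and $\gamma_m=m^{-a}$. Then
$$B=\sum_ll\gamma_l\Pi_l,\qquad\Lambda_{ii}=\sum_{l\ge i}l\gamma_l.$$
Consequently,
$$\|Bq_i-\Lambda_{ii}q_i\|_\infty\le\sum_l\gamma_lt_l,\qquad t_l=\begin{cases}l\,\|\Pi_lq_i\|_\infty,&l<i,\\[2pt] l\,\|q_i-\Pi_lq_i\|_\infty,&l\ge i.\end{cases}\tag{11}$$

Suppose first that $i\le1/\varepsilon$. For $k\le1/\varepsilon$, the vector $g_k$ is the indicator of $[1,k]$. Thus (8) gives $q_i=y_i=e_i-z_{i-1}$. This vector is constant on $[1,i-1]$, vanishes beyond $i$, and has sum zero. Every $t_l$ is therefore zero.

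Now suppose that $i>1/\varepsilon$. For $l\ge i$,
$$t_l=\max\Big\{\Big|\sum_{j\le l}q_i(j)\Big|,\ \ l\max_{j>l}|v_i(j)|\Big\}.\tag{12}$$
We have three estimates.

- For every $l$, we have $t_l=O(1)$, by (7), (9), (10) and (12).
- For $l<x_{k_0-1}$, we have $t_l=0$, because $q_i$ is constant on $[1,l]$.
- For $x_k\le l<x_{k+1}$ with $k_0+2\le k<k_*$, we have $t_l=O(2^{k_0-k})$.

To verify the last estimate, write
$$q_i=y_{k-1}-\sum_{k-1\le k'<k_*}\sigma_{k'}z_{k'}.$$
The vector $y_{k-1}$ is supported in $[1,x_k]$, where $g_k=1$. Its entries therefore sum to $\sigma_{k-1}$. By (7), both terms in (12) are $O(\sum_{k'\ge k-1}|\sigma_{k'}|)$, and (9) applies.

For $k\ge k_0-1$ we have $x_k\ge1/(2\varepsilon)$, and hence $x_{k+1}-x_k\le3\varepsilon x_k$. For $k_0-1\le k<k_*$, this gives
$$\sum_{x_k\le l<x_{k+1}}\gamma_l=x_k^{-a}-x_{k+1}^{-a}=O(\varepsilon i^{-a}).$$
Also, $\sum_{l\ge x_{k_*}}\gamma_l=O(m^{-a})$. The sum in (11) is thus $O(\varepsilon i^{-a})+O(m^{-a})$.

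Take the inner product of $Bq_i-\Lambda_{ii}q_i$ with $q_j$, where $2\le j\le i$, and use (10). This proves (c) for a sufficiently small absolute $\varepsilon$, which we now fix.

**Step 4: the matrix $K$.** The neighbors of $j$ lie in $[j/2,2j]$. Hence, for $k\le k_*$, the value $(Kg_k)(j)$ vanishes unless $x_k/2<j<4x_k$. For such $j$ we have $2j\le m$. As a function on the line, $g_k$ satisfies $\|g_k'\|_\infty=O(1/j)$ and $\|g_k''\|_\infty=O(1/j^2)$.

For $h\le j/2$, the neighbors $j-h$ and $j+h$ have weights $\omega(h,j)$ and $\omega(h,j+h)$. These differ by at most $(h/j)\,\omega(h,j)$. By Taylor's theorem, the two neighbors together contribute $O(h^2\omega(h,j)/j^2)$. The remaining neighbors have total weight $O(j^{1-a})$. Using (6), we obtain
$$|(Kg_k)(j)|=O(j^{1-a}).\tag{13}$$

It follows that $(Kz_k)(j)=O(j^{-a})$, and that this value vanishes unless $x_k/2<j<8x_k$. By (9), $(Kv_i)(j)$ is $O(j^{-a})$ and vanishes for $j\le i/8$. For $2\le j\le i$, we conclude that
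$$|q_j^{\mathsf T}Kq_i-K_{ij}|=|(Kv_j)(i)+q_j^{\mathsf T}Kv_i|=O(i^{-a}).$$
This proves (d).

Finally, $\Pi_lg_{k_*}$ vanishes for $l\le x_{k_*}$ and always has entries in $[-1,1]$. Hence $\|Bg_{k_*}\|_\infty=O(m^{1-a})$. Together with (13) and $\|g_{k_*}\|_2^2>m/16$, this proves (b). ∎

### 5.2 One Cycle versus Two Cycles

Let $m=\lfloor(n-2)/4\rfloor$. We use four *arms*, indexed by $(\mu,\nu)\in\{\pm1\}^2$. Each arm is a path with nodes $(\mu,\nu,j)$, $1\le j\le m$. The other nodes are called *central*. They are $s$, $t$ and at most three spare relays.

Connect $(+,+,m)$ to $(+,-,m)$ by a path through $s$ and the spare relays. Connect $(-,+,m)$ to $(-,-,m)$ through $t$. This gives two long paths, which we close with two *junction* edges in either of two ways.

- In $Z$, join $(+,\nu,1)$ to $(-,\nu,1)$ for each $\nu$. The result is one cycle through both terminals.
- In $Z'$, join $(\mu,+,1)$ to $(\mu,-,1)$ for each $\mu$. The result is two cycles, with one terminal on each.

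Give $(\mu,\nu,j)$ the *level* $j$, and give the central nodes level $m$. For an arc $I$ of a cycle, let $|I|$ be its length and let $H(I)$ be its largest level.

**Proposition 5.2.** *For all large $n$, there are terminal-cospectral networks $A,A'$ with the following rates. If $I$ is a shortest arc between $u$ and $v$ in $Z$, then*
$$A_{uv}\asymp\omega(|I|,H(I)).\tag{14}$$
*The same holds for $A'$ on each cycle of $Z'$, and $A'_{uv}\asymp m^{-a}$ between the two cycles.*

*Proof.* **Step 1: three matrices on an arm.** For a small constant $\theta>0$, let
$$E^+=B+\theta K,\qquad T=(q_i^{\mathsf T}E^+q_j)_{i,j\ge2}.$$
Define
$$E^-=(E^+_{11}+1)\oplus T,\qquad E^0=(\mathrm{Id}-q_1q_1^{\mathsf T})\,E^+\,(\mathrm{Id}-q_1q_1^{\mathsf T}).$$
Here $E^-$ is written in the standard basis. In the basis $(q_i)$, the matrix of $E^0$ is $0\oplus T$. By Lemma 5.1(b), every entry of $E^0-E^+$ is $O(m^{-a})$.

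For sufficiently small $\theta$, we claim that
$$|(E^--E^+)_{ij}-\Gamma_{ij}|\le\tfrac12\Gamma_{ij}+O(m^{-a})\qquad\text{for all }i,j.\tag{15}$$
For $i,j\ge2$, this follows from Lemma 5.1(c) and (d), since $E^+=\Lambda-\Gamma+\theta K$. In the first row, the left side vanishes except at $j=2$. There it equals $\theta\omega(1,2)\le2\theta$, so $\theta\le1/32$ suffices.

**Step 2: the two Laplacians.** Identify functions on the arms with $\mathbb R^4\otimes\mathbb R^m$. In $\mathbb R^4$, use the orthonormal basis
$$\chi_0=\tfrac12,\qquad\chi_1=\tfrac\mu2,\qquad\chi_2=\tfrac\nu2,\qquad\chi_3=\tfrac{\mu\nu}2.$$
In these four sectors, define
$$M=E^+\oplus E^-\oplus E^0\oplus E^-,\qquad M'=E^+\oplus E^0\oplus E^-\oplus E^-.$$
Extend both by zero to the central nodes.

Call a node *outer* if its level exceeds $m/2$. Let $L_{\rm out}$ be the Laplacian that gives weight $\omega(h,m)$ to two outer nodes at distance $h$ along one of the two long paths. For a large constant $c_0$, put
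$$L=M+L_{\rm out}+c_0m^{-a}(n\,\mathrm{Id}-\mathbf 1\mathbf 1^{\mathsf T}),\qquad L'=L-M+M'.\tag{16}$$
Both matrices are symmetric. They have zero row sums because $E^+\mathbf 1=0$.

**Step 3: cospectrality.** Let $U$ be the identity on the central nodes and on sectors $0$ and $3$. On the other two sectors, let it act by
$$\chi_1\otimes e_i\mapsto\chi_1\otimes q_i,\qquad\chi_2\otimes q_i\mapsto\chi_2\otimes e_i\qquad(i\ge2),$$
$$\chi_1\otimes e_1\mapsto\chi_2\otimes e_1,\qquad\chi_2\otimes q_1\mapsto\chi_1\otimes q_1.$$
This sends one orthonormal basis to another. The matrix of $M$ in the first basis and the matrix of $M'$ in the second are both
$$T\oplus T\oplus(E^+_{11}+1)\oplus0.$$
Hence $UMU^{\mathsf T}=M'$.

The map $U$ fixes $\mathbf 1$. By Lemma 5.1(a), it also fixes the coordinate vector of every outer node, including $s$ and $t$. It therefore preserves the other two terms of $L$ in (16), and (2) holds.

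**Step 4: the rates.** Put $A_{uv}=-L_{uv}$ for $u\ne v$. Up to $O(m^{-a})$, the entry of $M$ between $(\mu,\nu,i)$ and $(\mu',\nu',j)$ is
$$\tfrac14(1+\nu\nu')\,(E^++\mu\mu'E^-)_{ij}.$$
By (15), and up to the same error, $-M$ contributes:

- $\theta|K_{ij}|$ plus a number in $[\frac14\Gamma_{ij},\frac34\Gamma_{ij}]$ within an arm;
- a number in $[\frac14\Gamma_{ij},\frac34\Gamma_{ij}]$ between two arms that share a junction in $Z$;
- zero otherwise.

Choose $c_0$ so that $c_0m^{-a}$ is at least twice the error. Then all rates are positive. We check (14) in three cases.

*The nodes lie on one arm.* Here $|I|=|i-j|$ and $H(I)=\max\{i,j\}$. All contributions are $O(\omega(|I|,H(I)))$. If $\frac12\le i/j\le2$, the matching lower bound comes from $K$. Otherwise $|I|\asymp H(I)$, and it comes from $\Gamma$.

*The nodes do not lie on one arm, and $|I|<m/4$.* The arc contains a junction or a central node. If it contains a junction, then $|I|=i+j-1\asymp H(I)$ and $A_{uv}\asymp\Gamma_{ij}$. If it contains a central node, then both nodes are outer, $H(I)=m$, and $A_{uv}\asymp\omega(|I|,m)$.

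*The nodes do not lie on one arm, and $|I|\ge m/4$.* Then $H(I)\asymp m$, and every contribution is $O(m^{-a})$. The last term of $L$ in (16) gives the lower bound.

For $M'$, the roles of $\mu$ and $\nu$ are exchanged, so the same argument applies with the junctions of $Z'$. Between its two cycles, only the uniform term and the error remain. ∎

### 5.3 Placement in the Plane

We use the following quantitative form of part (C) of the main theorem of Herron and Meyer [12].

**Theorem 5.3 ([12]).** *Let $c\ge1$ and $\beta<2$. Suppose that a metric Jordan curve has these two properties:*

- *Any two points are joined by a subarc whose diameter is at most $c$ times their distance.*
- *For $0<\epsilon\le1$, any subset of diameter $d$ is covered by at most $c\,\epsilon^{-\beta}$ sets of diameter at most $\epsilon d$.*

*Then the curve has a bi-Lipschitz embedding in $\mathbb R^2$ whose distortion depends only on $c$ and $\beta$.*

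**Lemma 5.4.** *If $a+\tau\le\alpha<2(a-\tau)$, the networks of Proposition 5.2 are $(\alpha,F)$-networks for some $F$ independent of $n$.*

*Proof.* View one of the cycles as a continuous circle, and interpolate the level linearly along its edges. The level is 1-Lipschitz, and every arc satisfies $|I|\le5H(I)$. Put
$$\ell(I)=\omega(|I|,H(I))^{-1/\alpha}.$$
If $I'\subseteq I$ and $\lambda=|I'|/|I|$, then
$$H(I')\le H(I)\le H(I')+|I|\le6H(I')/\lambda.$$
Comparing the two terms of $\omega$ separately gives
$$\frac\lambda6\le\frac{\lambda^{(a+\tau)/\alpha}}6\le\frac{\ell(I')}{\ell(I)}\le\lambda^{(a-\tau)/\alpha}.\tag{17}$$

Let $d(u,v)$ be the infimum of $\sum_k\ell(I_k)$ over finite families of closed arcs whose union is connected and contains $u$ and $v$. This function satisfies the triangle inequality.

Any such family covers one of the two arcs between $u$ and $v$. By the lower bound in (17), its cost is at least a constant times the $\ell$-value of that arc. The longer arc has length at least $m$ and largest level at least $m/5$. Its $\ell$-value is therefore at least a constant times that of the shorter arc $I$. Thus $d$ is a metric, and
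$$d(u,v)\asymp\ell(I).$$

Since $\operatorname{diam}I\le\ell(I)$, the first hypothesis of Theorem 5.3 holds. For the second, fix a point of a given subset. The subset lies in two arcs that start at this point, each with $\ell$-value at most a constant times the diameter of the subset. Divide both arcs into $N$ pieces of equal length. By the upper bound in (17), the $\ell$-values shrink by a factor $N^{-(a-\tau)/\alpha}$ or better. The second hypothesis thus holds with $\beta=\alpha/(a-\tau)<2$. All constants are independent of $n$.

Theorem 5.3 and (14) now give points with
$$\|\xi_u-\xi_v\|\asymp A_{uv}^{-1/\alpha}.$$
For $Z'$, embed each cycle in this way. Both images have diameter $O(m^{a/\alpha})$, and we place them at distance $\asymp m^{a/\alpha}$ from each other. The same relation then holds for all rates of $A'$.

All rates are $O(1)$, so all distances are bounded below by a positive constant. On this range $\ln(1+d^{-\alpha})\asymp d^{-\alpha}$, which proves (1). ∎

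*Proof of Theorem 3.1(ii).* Choose the parameters as follows.

| Path-loss exponent | $a$ | $\tau$ |
|---|---|---|
| $2<\alpha<3$ | $\alpha$ | $0$ |
| $\alpha=3$ | $3-\eta$ | $0$ |
| $3<\alpha<6$ | $3$ | $\min\{\alpha-3,\ (6-\alpha)/4\}$ |

Each row satisfies the hypothesis of Lemma 5.4.

Every edge of $Z$ has rate $\Omega(1)$ by (14), and every cut separating the terminals crosses $Z$. Hence $C(A)=\Omega(1)$. The cut between the two cycles of $Z'$ gives
$$C(A')=O(n^2m^{-a})=O(n^{2-a}).$$
The ratio is therefore $\Omega(n^{a-2})$, as required. ∎

For $2<\alpha<3$, Theorem 5.3 is not needed. In that range (14) reads $A_{uv}\asymp|I|^{-\alpha}$, so the nodes can be equally spaced on one round circle or on two.

### 5.4 Other Graph Matrices

Adding the adjacency matrix or the normalized Laplacian does not help.

**Proposition 5.5.** *For even $n$, the networks in Theorem 3.1(ii) can be chosen so that all nodes of both networks have the same weighted degree. The matrix $U$ then also conjugates their adjacency matrices and their normalized Laplacians.*

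*Proof.* Start with the pair on $n/2$ nodes. A diagonal entry of $M$ or $M'$ is the average of the corresponding entries of its four blocks. Each node $u$ therefore has the same degree $d_u$ in both networks, and $d_u=O(1)$ by (14). Put $d_*=1+\max_ud_u$.

Replace each node $u$ by two copies, linked at rate $d_*-d_u$. Link each copy of $u$ to each copy of $v\ne u$ at half the old rate. Take one copy of each old terminal as a new terminal. All degrees are now $d_*$.

On functions that agree on the two copies of each node, the new Laplacian acts as the old one. On functions with opposite values, it acts as $\operatorname{diag}(2d_*-d_u)$ in both networks. Thus $U\oplus\mathrm{Id}$ satisfies (2).

Place the two copies of each node a small constant distance apart. Condition (1) and both flow estimates persist, with different constants. ∎

## 6 Conclusion

For planar networks with a sufficiently large constant fading factor, we determined the best worst-case accuracy of a spectral throughput estimate. It is $\Theta(n^{\alpha-2})$ for $2<\alpha<3$ and $\Theta(n)$ for $3<\alpha<6$. In these ranges, no use of additional eigenvalues or terminal weights improves the order attained by the limiting WCC eigenvalue. For $\alpha\le2$, which includes free-space propagation, that estimate is already accurate within $O(\log^2n)$.

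The results have some limitations. The lower bounds are asymptotic and use per-link fading with a constant that we have not optimized. They do not cover the fading-free, single-jammer model in the experiments of [1]. They also do not apply to the GNN of [1], which sees the positions and is not a spectral estimate. The exact order remains open for $\alpha\le2$, for $\alpha=3$ and for $\alpha\ge6$.
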